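\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Lo}{L^*}
\newcommand{\HT}{\mathcal{HT}_\zeta}
\newcommand{\Pm}[1]{\mathcal P_{#1}}
\newcommand{\Step}[1]{\mathcal G_{#1}}
\newcommand{\two}[1]{\|#1\|_2}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\ent}[1]{\|#1\|_\infty}
\newcommand{\row}[1]{\|#1\|_{2,\infty}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of Nearly-optimal Robust Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cherapanamjeri, Gupta and Jain proved that projected gradient descent with hard thresholding recovers an incoherent low-rank matrix from nearly the optimal number of random entries, while tolerating an optimal fraction of arbitrary corruptions. We give a short proof of their theorem, for the same algorithm and under the same assumptions. The original proof controls the powers of the error matrix $H$ by counting paths in a moment expansion. We control all powers at once, by deleting one row and column of $H$ in the matrix $[U,HU,H^2U,\dots]$ and solving one linear inequality. The only results we quote are Weyl's inequality and the matrix Bernstein inequality. The argument also saves a factor $\log n$ in the number of samples.
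\end{abstract}

\section{Introduction}

Robust Matrix Completion (RMC) asks for a low-rank matrix when most of its entries are missing and some of the others are wrong:
\[
\text{RMC:}\qquad \text{given }\ \Omega\ \text{ and }\ \Pm{\Omega}(M),\ \text{ where }\ M=\Lo+S^*,\ \text{ recover }\ \Lo\in\R^{m\times n}.
\]
Here $m\le n$, the matrix $\Lo$ has rank $r$, and $S^*$ is sparse but otherwise arbitrary. The operator $\Pm{\Omega}$ sets the entries outside $\Omega\subseteq[m]\times[n]$ to zero.

Cherapanamjeri, Gupta and Jain \cite{CGJ} introduced the algorithm \textbf{PG-RMC} for this problem. For $\mu$-incoherent $\Lo$ and $n=O(m)$, they showed that it reaches accuracy $\epsilon$ from $O(\mu^4r^2n\log^2n\,\log^2(\mu^2r\two{\Lo}/\epsilon))$ random entries, even if a fraction $c/(\mu^2r)$ of each row and column is corrupted. Neither bound involves the condition number of $\Lo$.

The hard part is an entrywise bound on a truncated SVD of $\Lo+H$, where $H$ is a sparse matrix plus a random one, and where there may be no spectral gap at the truncation. Following Netrapalli et al.\ \cite{NNSAJ} and Jain and Netrapalli \cite{JN}, the proof in \cite{CGJ} reduces this to bounding the rows of $H^jU$, with $H$ symmetrized and $U$ holding the singular vectors of $\Lo$. It then extends the path-counting method of Erd\H{o}s et al.\ \cite{EKYY} and \cite{JN} to all products of the sparse and random parts. This paper addresses the following question:

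\emph{Can the guarantee for PG-RMC be proved without a moment expansion, and with no loss in the rank, the incoherence or the condition number?}

We show that it can, by a leave-one-out argument. This technique is well established for entrywise eigenvector bounds; see Abbe et al.\ \cite{AFWZ}. It is usually applied to singular vectors, whose stability depends on a spectral gap. We apply it to the block Krylov matrix $K=[U,HU,H^2U,\dots]$, with $H$ scaled to have small norm. This matrix solves the linear equation $K=[U,HK]$, which is a contraction and does not involve the singular values of $\Lo$.

{\bf Later work on completion}: Ding and Chen \cite{DC} analyzed projected gradient descent for matrix completion by leave-one-out. Wang and Wei \cite{WW} extended that analysis to RMC with continuous thresholding functions. Both avoid sample splitting, which we do not. However, their bounds are polynomial in the condition number, so they do not imply the theorem of \cite{CGJ}. Cai, Lu and You \cite{CLY} obtained sample complexity linear in $r$, up to logarithms, for Riemannian methods without corruptions. Their initialization rests on a one-step estimate of the same kind as our Lemma~\ref{lem:step}. We know of no later proof that gives the full theorem of \cite{CGJ}.

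{\bf Entrywise perturbation bounds}: Bounds on powers of a random matrix applied to flat vectors also underlie \cite{EBW} and \cite{TV}. The closest argument to our key lemma that we know is by Liu, Wang and Wang \cite[Proposition~E.1]{LWW}. They use leave-one-out and resolvent identities to control the rows of a random resolvent applied to a fixed matrix.

Our contributions are the following three simplifications.\\[2pt]
{\bf (a) Powers of the error:} One contraction inequality replaces the path counting (Lemma~\ref{lem:key}). The sparse part of $H$ costs only a triangle inequality.\\[2pt]
{\bf (b) Low-rank projection:} A four-term identity and one geometric series replace the double series of \cite{CGJ} and the perturbation lemma that it takes from \cite{JN} (Lemma~\ref{lem:proj}).\\[2pt]
{\bf (c) Induction:} We need no inductive hypothesis on the estimate of $S^*$. It is enough that the entrywise error of the low-rank iterate stays below the current threshold.

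We keep the overall plan of \cite{NNSAJ,JN,CGJ}: the entrywise norm as potential, the Neumann expansion of eigenvectors, and an induction over stages.

{\bf Notations}: $\two{X}$, $\fro{X}$, $\ent{X}$ and $\row{X}$ are the operator norm, the Frobenius norm, the largest absolute entry and the largest Euclidean row norm of $X$. We often use $\row{XY}\le\row{X}\two{Y}$. We write $\sigma_i(X)$ for the $i$-th singular value, which is zero beyond the rank, and $\sigma_i^*=\sigma_i(\Lo)$. The rank-$k$ truncated SVD of $X$ is $P_k(X)$. Logarithms are natural, $\Log x=\max\{1,\log x\}$, and $n\ge2$.

{\bf Paper Organization}: Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} states the theorem and outlines its proof. The Appendix contains the complete proofs.

\section{Algorithm}\label{sec:alg}

The hard-thresholding operator $\HT$ keeps the entries of absolute value at least $\zeta$ and sets the others to zero. Given an iterate $L$, a threshold $\zeta$ and a batch $\Omega'\subseteq\Omega$, PG-RMC discards the large residuals and takes a gradient step on the rest:
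\begin{equation}\label{eq:step}
\Step{\Omega'}(L,\zeta)=L+\frac{mn}{|\Omega'|}\,\Pm{\Omega'}\big(M-L-\HT(M-L)\big).
\end{equation}
(For an empty batch the result is $L$.) It then projects to rank $k_q$, where $k_q$ grows with the stage $q$.

Algorithm~\ref{alg} is Algorithm~1 of \cite{CGJ}, with the sparse iterate substituted into the gradient step. We have made two conventions explicit: $T$ is a positive integer, and the outer loop ends if the batches run out. As in \cite{CGJ}, the input $\sigma$ is an upper bound on $\sigma_1^*$ of the correct order.

\begin{algorithm}[ht]
\caption{\textbf{PG-RMC}$(\Omega,\Pm{\Omega}(M),\epsilon,r,\mu,\eta,\sigma)$, from \cite{CGJ}}\label{alg}
\begin{algorithmic}[1]
\STATE $T\leftarrow\lceil10\Log(10\mu^2r\sigma/\epsilon)\rceil$
\STATE Split $\Omega$ into independent batches $\Omega_0$ and $\Omega_{q,t}$, for $1\le q\le T$ and $0\le t\le T$
\STATE $L^{(0)}\leftarrow0$, \ $\zeta\leftarrow\eta\sigma$, \ $M^{(0)}\leftarrow\Step{\Omega_0}(0,\zeta)$, \ $k_0\leftarrow0$, \ $q\leftarrow0$
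\WHILE{$\sigma_{k_q+1}(M^{(0)})>\epsilon/(2\eta n)$ and $q<T$}
\STATE $q\leftarrow q+1$, \ $k_q\leftarrow\big|\{i:\sigma_i(M^{(0)})\ge\frac12\sigma_{k_{q-1}+1}(M^{(0)})\}\big|$
\FOR{$t=0,\dots,T$}
\STATE $M^{(t)}\leftarrow\Step{\Omega_{q,t}}(L^{(t)},\zeta)$, \ $L^{(t+1)}\leftarrow P_{k_q}(M^{(t)})$
\STATE $\zeta\leftarrow\eta\big(\sigma_{k_q+1}(M^{(t)})+2^{2-t}\sigma_{k_q}(M^{(t)})\big)$
\ENDFOR
\STATE $L^{(0)}\leftarrow L^{(T)}$, \ $M^{(0)}\leftarrow M^{(T)}$
\ENDWHILE
\STATE {\bf Return} $\widehat L=L^{(0)}$
\end{algorithmic}
\end{algorithm}

{\bf Sample splitting}: Line 2 is the standard device, taken in \cite{CGJ} from \cite{HW}, that turns one random sample into $B=T(T+1)+1$ independent ones. We use it in the following form, which also appears in \cite{CLY}. Suppose $\Omega$ contains each entry independently with probability $p_0$. Define $p$ by $1-(1-p)^B=p_0$, so that $p\ge p_0/B$. For each entry of $\Omega$, draw $B$ independent Bernoulli$(p)$ bits conditioned on not all being zero, and put the entry in the batches whose bit is one. Unconditionally the batches are independent, and each contains every entry independently with probability $p$.

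\section{Analysis}\label{sec:analysis}

The assumptions are those of \cite{CGJ}. We write $c_0\ge1$ for the constant in their conditions $n=O(m)$ and $\sigma=O(\sigma_1^*)$, so that
\[
m\le n\le c_0m,\qquad \sigma_1^*\le\sigma\le c_0\sigma_1^*.
\]
The small constant $c$ and the large constants $C,C_1$ below depend only on $c_0$.

\begin{assumption}\label{as:inc}
\textbf{Rank and incoherence:} $\Lo$ has rank $r\ge1$, and its compact SVD $U^*\Sigma^*(V^*)^\top$ satisfies $\row{U^*}\le\mu\sqrt{r/m}$ and $\row{V^*}\le\mu\sqrt{r/n}$. (This forces $\mu\ge1$.)
\end{assumption}

\begin{assumption}\label{as:samp}
\textbf{Sampling:} $\Omega$ contains each entry independently with probability $p_0=\Ex|\Omega|/(mn)$.
\end{assumption}

\begin{assumption}\label{as:sp}
\textbf{Sparsity:} In each row and column of $S^*$, the fraction of nonzero entries is at most $\rho\le c/(\mu^2r)$. The matrix $S^*$ is independent of $\Omega$, so we may treat it as fixed.
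\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:inc}--\ref{as:sp} hold, let $\epsilon>0$ and $\beta\ge1$, and suppose that
\begin{equation}\label{eq:samples}
\Ex|\Omega|\ \ge\ C\beta\,\mu^4r^2\,n\log n\,\Log^2\Big(\frac{\mu^2r\sigma_1^*}{\epsilon}\Big).
\end{equation}
Then, with probability at least $1-n^{-\beta}$, Algorithm~\ref{alg} with $\eta=4\mu^2r/m$ returns $\widehat L$ with
\[
\fro{\widehat L-\Lo}\le\epsilon.
\]
The number of stages and the number of iterations per stage are both $O(\Log(\mu^2r\sigma_1^*/\epsilon))$.
\end{theorem}

Theorem~1 of \cite{CGJ} has $\alpha\log^2n$ in place of $\beta\log n$, and failure probability $n^{-\log(\alpha/2)}$, which is meaningful for $\alpha>2$. It follows by taking $\beta=\alpha\log n$. Taking $\beta=\alpha$ instead gives the same conclusion with a factor $\log n$ fewer samples.

\begin{remark}
Our iteration counts are the ones derived in the proof in \cite{CGJ}. The statement there writes them with $\two{M}$, as $O(\log(\two{M}/\epsilon))$ stages of $O(\log(\mu^2r\two{M}/\epsilon))$ iterations. Our counts imply these once $\epsilon\le\two{M}/n$. Indeed, $(\Lo_{ij})^2\le\two{e_i^\top\Lo}^2\mu^2r/n$, so the corrupted positions carry at most a fraction $c\le\frac12$ of $\fro{\Lo}^2$. Hence $\sigma_1^*\le\sqrt2\fro{M}\le\sqrt{2m}\two{M}$. Also, \eqref{eq:samples} forces $\mu^4r^2\le m/2$, and so $\mu^2r\sigma_1^*/\epsilon\le(\two{M}/\epsilon)^2$. The shorter form does need some restriction on $\epsilon$: for $S^*=0$, $\sigma_i^*=4^{-i}$ and $\epsilon=\sigma_1^*/10$, the proof below shows that the algorithm raises the rank by one per stage and runs $\Omega(\log r)$ stages.
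\end{remark}

{\bf Results for Matrix Completion and Robust PCA}: The two applications in \cite{CGJ} inherit the bound \eqref{eq:samples}. Matrix completion is the case $S^*=0$. In robust PCA all of $M$ is available, and one draws $\Omega$ oneself.

\subsection{Proof Outline for Theorem \ref{thm}}

Let $\hat p=|\Omega'|/(mn)$, and let $D=M-L-\HT(M-L)$ be the part of the residual that is kept. The error after the step \eqref{eq:step} is
\begin{equation}\label{eq:decomp}
H=\Step{\Omega'}(L,\zeta)-\Lo
=\underbrace{(L-\Lo+D)}_{E}+\underbrace{\big(p^{-1}\Pm{\Omega'}(D)-D\big)}_{W}+\underbrace{(p/\hat p-1)(D+W)}_{F}.
\end{equation}
If $\ent{L-\Lo}<\zeta$, then $E$ is supported on the corruptions. The matrix $W$ has independent centered entries. The matrix $F$ is very small, and appears only because the algorithm divides by $\hat p$ instead of $p$. Our key lemma treats symmetric matrices of this form.

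\begin{lemma}\label{lem:key}
Let $\nu,\ell>0$ and $\delta=\nu/18$. Fix a matrix $U$ with $N$ rows and $\row{U}\le\gamma$, and a symmetric $E\in\R^{N\times N}$. Let $W\in\R^{N\times N}$ be symmetric, with independent centered entries on and above the diagonal. Suppose that, for every $i$,
\[
\sum_j|E_{ij}|\le\delta,\qquad \max_j|W_{ij}|\le\frac{\delta}{2\ell},\qquad \sum_j\Ex W_{ij}^2\le\frac{\delta^2}{4\ell}.
\]
Then the following holds with probability at least $1-N(N+3)e^{-\ell}$. We have $\two{W}\le\delta$, and for every symmetric $F$ with $\two{F}\le\delta/\sqrt N$, the matrix $H=E+W+F$ satisfies
\begin{equation}\label{eq:powers}
\two{H}\le\nu/6\qquad\text{and}\qquad\row{H^jU}\le2\gamma\nu^j\quad\text{for all }j\ge0.
\end{equation}
\end{lemma}

A deterministic argument (Lemma~\ref{lem:proj}) turns \eqref{eq:powers} into an entrywise bound on the truncated SVD. Together, the two lemmas describe one iteration. For the analysis of the algorithm, set
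\[
\gamma^2=\frac{\mu^2r}{m}=\frac\eta4,\qquad \theta=\frac1{300c_0},\qquad
\err(X)=\max\big\{\two{X-\Lo},\ \gamma^{-2}\ent{X-\Lo}\big\}.
\]

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:inc} and \ref{as:sp} hold. Fix $\ell\ge1$, and fix $L$ and $s$ with $\ent{L-\Lo}<\eta s$. Let $\Omega'$ contain each entry independently with probability $p\ge C_1\mu^4r^2\ell/m$, and put $M'=\Step{\Omega'}(L,\eta s)$. With probability at least $1-8n^2e^{-\ell}$, we have $\two{M'-\Lo}\le\theta s$ and
\[
\err(P_k(M'))\le\sigma_{k+1}^*+\theta s\qquad\text{for every $k$ with }\sigma_k^*\ge\theta s.
\]
\end{lemma}

What remains is a recursion on scalars. In a stage of rank $k$, the quantity $s=\zeta/\eta$ follows $\sigma_{k+1}^*+2^{2-t}\sigma_k^*$, and the entrywise error stays below $\zeta$. From one stage to the next, $\sigma^*_{k+1}$ shrinks by a factor $0.55$ or better.

{\bf Conclusion.} The guarantee for PG-RMC follows from Bernstein's inequality and the stability of one linear equation. Like the original proof, ours uses a fresh batch in each iteration, and its sample complexity is quadratic in $r$. It would be interesting to know whether Lemma~\ref{lem:key} can be combined with the row and column norms tracked in \cite{CLY} to obtain linear dependence on $r$ in the presence of corruptions.

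\section{Appendix}

The appendix has three parts. The first states the two quoted inequalities and proves the deterministic projection bound. The second deduces Theorem~\ref{thm} from Lemma~\ref{lem:step} and then proves that lemma. The third proves Lemma~\ref{lem:key}.

\subsection{Common Lemmas}

Weyl's inequality states that $|\sigma_i(X)-\sigma_i(Y)|\le\two{X-Y}$ for all $i$. Our only probabilistic tool is the matrix Bernstein inequality, in the following form.

\begin{lemma}[{\cite[Theorem 1.6]{Tropp}}]\label{lem:bern}
Let $\tau,\ell>0$. Let $X_j$ be finitely many independent centered $d_1\times d_2$ random matrices with $\two{X_j}\le\tau/(2\ell)$. Suppose that $\sum_j\Ex X_jX_j^\top$ and $\sum_j\Ex X_j^\top X_j$ have operator norm at most $\tau^2/(4\ell)$. Then $\two{\sum_jX_j}\le\tau$, except with probability at most $(d_1+d_2)e^{-\ell}$.
\end{lemma}

The exponent in the cited bound is $\frac{\tau^2/2}{\tau^2/(4\ell)+\tau^2/(6\ell)}=\frac65\ell$, which is at least $\ell$. The variance condition holds in particular when $\sum_j\Ex\two{X_j}^2\le\tau^2/(4\ell)$.

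The next lemma passes from the operator norm to the entrywise norm. It needs no spectral gap.

\begin{lemma}\label{lem:proj}
Let $U$ have orthonormal columns and $\row{U}\le\gamma$. Let $A$ and $H$ be symmetric, with $A=UU^\top A$ and with $H$ satisfying \eqref{eq:powers}. Suppose that $(A+H)Z=Z\Lambda$, where $Z$ has orthonormal columns and $\Lambda$ is diagonal with all $|\Lambda_{ii}|\ge2\nu$. Then $\widehat A=Z\Lambda Z^\top$ satisfies
\[
\ent{\widehat A-A}\le\gamma^2\big(\two{\widehat A-A}+20\nu\big).
\]
\end{lemma}

\begin{proof}
The eigenvalue equation reads $Z=UR+HZ\Lambda^{-1}$, where $R=U^\top AZ\Lambda^{-1}$. Since $\two{H}\two{\Lambda^{-1}}\le\frac1{12}$, it gives $\two{R}\le\frac{13}{12}$ and, on iterating, $Z=\sum_{j\ge0}H^jUR\Lambda^{-j}$. By \eqref{eq:powers},
\[
\row{HZ}\le\sum_{j\ge0}2\gamma\nu^{j+1}\cdot\tfrac{13}{12}\,(2\nu)^{-j}=\tfrac{13}{3}\gamma\nu.
\]
Put $\Pi=UU^\top$ and $Y=(I-\Pi)HZ$. Since $\row{\Pi}\le\gamma$, we have $\row{Y}\le\frac{13}3\gamma\nu+\frac16\gamma\nu=\frac92\gamma\nu$.

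Since $(I-\Pi)A=0$, we also have $Y=(I-\Pi)Z\Lambda$, that is, $Z=\Pi Z+Y\Lambda^{-1}$. Substituting this in $\widehat A$ and using $A=\Pi A\Pi$ gives
\[
\widehat A-A=\Pi(\widehat A-A)\Pi+\Pi ZY^\top+YZ^\top\Pi+Y\Lambda^{-1}Y^\top.
\]
The entries of the four terms are bounded by $\gamma^2\two{\widehat A-A}$, $\frac92\gamma^2\nu$, $\frac92\gamma^2\nu$ and $\frac{81}8\gamma^2\nu$, respectively.
\end{proof}

\subsection{Algorithm PG-RMC}

\begin{proof}[Proof of Theorem \ref{thm}]
The iteration counts follow from the definition of $T$. Take $\ell=(\beta+6)\log n$. Since $B\le2T^2$, condition \eqref{eq:samples} with $C$ large gives $1\ge p_0\ge BC_1\mu^4r^2\ell/m$. Hence $B\le n$, and $p\ge p_0/B$ meets the requirement of Lemma~\ref{lem:step}.

The input $(L,\zeta)$ of each step depends only on earlier batches, so we may apply Lemma~\ref{lem:step} conditionally on them. Except with probability $8Bn^2e^{-\ell}\le n^{-\beta}$, its conclusion therefore holds at every step whose input satisfies $\ent{L-\Lo}<\zeta$. We work on this event, and the rest of the proof is deterministic.

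Let $\epsilon_0=\epsilon/(2\eta n)$ and $\epsilon_1=\epsilon/(8\mu^2r)$, so that $\epsilon_1/c_0\le\epsilon_0\le\epsilon_1$. With $x=10\mu^2r\sigma/\epsilon$ we have $0.55^T\le e^{-5\Log x}\le e^{-4}/x$, and so
\begin{equation}\label{eq:T}
4\cdot0.55^T\sigma_1^*\le\epsilon_1.
\end{equation}
Write $b_q=\sigma^*_{k_q+1}$ and $\zeta=\eta s$. We claim that when the while condition is tested after $q$ stages,
\begin{enumerate}
\item[(a)] $\ent{L^{(0)}-\Lo}<\eta s$;
\item[(b)] $\two{M^{(0)}-\Lo}$ and $\theta s$ are both at most $(b_q+\epsilon_0)/100$;
\item[(c)] $\fro{L^{(0)}-\Lo}\le2\sqrt r\,(b_q+\epsilon_1)$;
\item[(d)] $b_q\le0.55^q\sigma_1^*$.
\end{enumerate}
The claim implies the theorem. If the loop stops because $\sigma_{k_q+1}(M^{(0)})\le\epsilon_0$, then (b) and Weyl's inequality give $b_q\le2\epsilon_0$. If it stops because $q=T$, then (d) and \eqref{eq:T} give $b_q\le\epsilon_1$. In both cases (c) bounds the error by $6\sqrt r\,\epsilon_1\le\epsilon$.

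\textbf{Base case.} For $q=0$ we have $L^{(0)}=0$, $s=\sigma$ and $b_0=\sigma_1^*$. Incoherence gives $\ent{\Lo}\le\gamma^2\sigma_1^*<\eta s$, which is (a). Lemma~\ref{lem:step} gives $\two{M^{(0)}-\Lo}\le\theta s\le b_0/300$, which implies (b). Parts (c) and (d) are immediate.

\textbf{Choice of the rank.} Suppose the claim holds for $q$ and another stage begins. Then (b) and Weyl's inequality give $\epsilon_0\le2b_q$, so the bound in (b) is at most $0.03\,b_q$. Put $k=k_{q+1}$, $a=\sigma_k^*$ and $b=\sigma_{k+1}^*=b_{q+1}$. By the choice of $k$,
\[
\sigma_k(M^{(0)})\ge\tfrac12\sigma_{k_q+1}(M^{(0)})>\sigma_{k+1}(M^{(0)}).
\]
Weyl's inequality now gives $a\ge0.45\,b_q>0$ and $b\le0.55\,b_q$. In particular $k\le r$, and (d) holds for $q+1$.

\textbf{Induction over $t$.} Let $\eta s_t$ be the threshold used in iteration $t$ of this stage, and let $\eta s_{T+1}$ be the threshold at its end. Put $u_t=b+2^{2-t}a$, so that $u_{t+1}\le u_t\le2u_{t+1}$ and $u_t\le5a$. We show that
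\begin{equation}\label{eq:inner}
\ent{L^{(t)}-\Lo}<\eta s_t\qquad\text{and}\qquad\theta s_t\le u_t/50.
\end{equation}
For $t=0$ this follows from (a) and from $\theta s_0\le0.03\,b_q\le a/15\le u_0/60$. Assume it for some $t\le T$. Then $\theta s_t\le a$, so Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:progress}
\two{M^{(t)}-\Lo}\le\theta s_t,\qquad \err(L^{(t+1)})\le b+u_t/50\le1.04\,u_{t+1}.
\end{equation}
By Weyl's inequality and the rule for the threshold,
\begin{equation}\label{eq:track}
|s_{t+1}-u_t|\le(1+2^{2-t})\,\theta s_t\le u_t/10.
\end{equation}
Hence $\ent{L^{(t+1)}-\Lo}\le1.04\gamma^2u_{t+1}<3.6\gamma^2u_t\le\eta s_{t+1}$, and $\theta s_{t+1}\le2.2\,\theta u_{t+1}\le u_{t+1}/50$. This is \eqref{eq:inner} for $t+1$.

\textbf{End of the stage.} The stage passes on $L^{(T)}$, $M^{(T)}$ and $s_{T+1}$. We have $\err(L^{(T)})\le1.04\,u_T$ by \eqref{eq:progress}, and $u_T\le b+\epsilon_1$ by \eqref{eq:T}. Part (a) follows because $\eta s_{T+1}\ge3.6\gamma^2u_T$. Part (c) follows because $L^{(T)}-\Lo$ has rank at most $2r$. Finally, \eqref{eq:track} shows that $s_T$ and $s_{T+1}$ are at most $2.2\,u_T$. So $\two{M^{(T)}-\Lo}$ and $\theta s_{T+1}$ are at most $2.2\,\theta(b+\epsilon_1)\le(b+\epsilon_0)/100$, which is (b).
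\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $\zeta=\eta s$, $\nu=\theta s/21$, $\delta=\nu/18$ and $N=m+n$. Then $\zeta/\delta=1512\,\mu^2r/(\theta m)$. So for $c$ small and $C_1$ large,
\begin{equation}\label{eq:constants}
2\rho n\zeta\le\delta,\qquad 20\,\zeta\sqrt{n\ell/p}\le\delta,\qquad pm\ge400\,\ell.
\end{equation}
For $X\in\R^{m\times n}$, let $\overline X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ be its symmetric dilation, which has the same operator norm and entrywise norm as $X$. Let $U=\left(\begin{smallmatrix}U^*&0\\0&V^*\end{smallmatrix}\right)$. It has orthonormal columns, $\row{U}\le\gamma$, and $\overline{\Lo}=UU^\top\overline{\Lo}$. We check the hypotheses of Lemma~\ref{lem:key} for the dilations of the three terms in \eqref{eq:decomp}. The matrix $D$ is fixed, and $\ent{D}\le\zeta$ by the definition of $\HT$.

\emph{The term $E$.} If $S^*_{ij}=0$, then $|(M-L)_{ij}|=|(\Lo-L)_{ij}|<\zeta$. So $D_{ij}=(\Lo-L)_{ij}$ and $E_{ij}=0$. Also $\ent{E}\le2\zeta$. Hence every row and column of $E$ has absolute sum at most $2\rho n\zeta\le\delta$.

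\emph{The term $W$.} Its entries are independent and centered, with $|W_{ij}|\le\zeta/p$ and $\Ex W_{ij}^2\le\zeta^2/p$. By \eqref{eq:constants}, $\zeta/p\le\delta/(2\ell)$ and $n\zeta^2/p\le\delta^2/(4\ell)$.

\emph{The term $F$.} Apply Lemma~\ref{lem:bern} to the scalar sum $|\Omega'|-pmn$, with $\tau=2\sqrt{pmn\ell}$. Except with probability $2e^{-\ell}$, we get $|\hat p/p-1|\le\xi$, where $\xi=2\sqrt{\ell/(pmn)}\le1/(10\sqrt n)$. If the event of Lemma~\ref{lem:key} also occurs, then $\two{W}\le\delta$, and so
\[
\two{F}\le2\xi\big(\sqrt{mn}\,\zeta+\delta\big)=4\zeta\sqrt{\ell/p}+2\xi\delta\le\frac{2\delta}{5\sqrt n}\le\frac{\delta}{\sqrt N}.
\]

Thus $\overline H$ satisfies \eqref{eq:powers}, except with probability $(N(N+3)+2)e^{-\ell}\le8n^2e^{-\ell}$. In particular $\two{M'-\Lo}\le\nu/6\le\theta s$.

Now let $\sigma_k^*\ge\theta s=21\nu$. By Weyl's inequality, $\sigma_k(M')\ge2\nu$ and
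\[
\two{P_k(M')-\Lo}\le\sigma_{k+1}(M')+\two{H}\le\sigma_{k+1}^*+\nu/3.
\]
Let $x_i,y_i$, for $i\le k$, be the left and right singular vectors used in $P_k(M')$. The $2k$ vectors $(x_i,\pm y_i)/\sqrt2$ are orthonormal eigenvectors of $\overline{M'}=\overline{\Lo}+\overline H$, with eigenvalues $\pm\sigma_i(M')$. Taking them as the columns of $Z$ gives $Z\Lambda Z^\top=\overline{P_k(M')}$. By Lemma~\ref{lem:proj},
\[
\gamma^{-2}\ent{P_k(M')-\Lo}\le\sigma_{k+1}^*+\nu/3+20\nu\le\sigma_{k+1}^*+\theta s.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
Dividing $E$, $W$ and $F$ by $\nu$, we may assume that $\nu=1$ and $\delta=1/18$. Let $G=E+W$ and $J_i=I-e_ie_i^\top$. Then $G_i=J_iGJ_i$ is $G$ with its $i$-th row and column set to zero. Define
\[
K_i=[\,J_iU,\ G_iJ_iU,\ G_i^2J_iU,\ \dots\,]\quad\text{if }\two{G_i}<1,\qquad K_i=0\quad\text{otherwise}.
\]
This matrix has $N$ square-summable rows. Its $i$-th row is zero, and it is independent of the $i$-th row of $W$.

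\textbf{Concentration.} We claim that, with the stated probability,
\begin{equation}\label{eq:event}
\two{W}\le\delta\qquad\text{and}\qquad\two{e_i^\top WK_i}\le\delta\row{K_i}\quad\text{for all }i.
\end{equation}
For the first bound, write $W$ as a sum of independent symmetric matrices, one for each pair $i\le j$. Their expected squares add up to the diagonal matrix with entries $\sum_j\Ex W_{ij}^2$. So Lemma~\ref{lem:bern} applies with $\tau=\delta$, and the bound fails with probability at most $2Ne^{-\ell}$.

For the second, condition on $K_i$, which we may assume is nonzero. Then $e_i^\top WK_i=\sum_jW_{ij}\,e_j^\top K_i$ is a sum of independent centered vectors of lengths at most $|W_{ij}|\row{K_i}$. They lie in the row space of $K_i$, which has dimension at most $N$. So Lemma~\ref{lem:bern} applies with $\tau=\delta\row{K_i}$, and the bound fails with probability at most $(N+1)e^{-\ell}$ for each $i$. A union bound proves the claim.

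\textbf{Contraction.} Assume \eqref{eq:event}, and take any $F$ as in the statement. The matrix $E$ is symmetric with absolute row sums at most $\delta$, so $\two{E}\le\delta$. Hence $\two{G_i}\le\two{G}\le2\delta<1$ and $\two{H}\le3\delta=\frac16$.

Since $J_iK_i=K_i$, we have $(G-G_i)K_i=e_ie_i^\top GK_i$. Using $\fro{K_i}\le\sqrt N\row{K_i}$, we obtain
\begin{equation}\label{eq:residual}
\fro{(H-G_i)K_i}\le\two{e_i^\top EK_i}+\two{e_i^\top WK_i}+\two{F}\fro{K_i}\le3\delta\row{K_i}=\tfrac16\row{K_i}.
\end{equation}
Now let $K=[\,U,\ HU,\ H^2U,\ \dots\,]$ and $d=\max_i\fro{K-K_i}$, which is finite. The $i$-th row of $K$ equals the $i$-th row of $K-K_i$. Therefore $\row{K}\le d$, and hence $\row{K_i}\le2d$ for every $i$. Subtracting $K_i=[J_iU,\ G_iK_i]$ from $K=[U,\ HK]$ gives
\[
K-K_i=\big[\,e_ie_i^\top U,\ \ H(K-K_i)+(H-G_i)K_i\,\big].
\]
Take Frobenius norms, apply \eqref{eq:residual}, and maximize over $i$:
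\[
d\le\gamma+\frac d6+\frac{2d}6.
\]
Thus $d\le2\gamma$. Each $H^jU$ is a block of $K$, so $\row{H^jU}\le\row{K}\le2\gamma$.
\end{proof}

\end{document}
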